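\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dm}{\mathrm{d}}
\newcommand{\gen}{\mathrm{gen}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Exactly Tight Generalization Error Bound for the Quadratic Gaussian Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Tian, and Liu gave an information-theoretic generalization error bound that equals the true error in the quadratic Gaussian location problem. They obtain the bound from the Donsker--Varadhan representation, and prove its tightness by evaluating and optimizing it. We give a self-contained proof in which both statements come from one comparison of a geometric mean with an arithmetic mean. In the Gaussian problem the quantity being averaged is constant. As a result, no divergence or cumulant generating function is evaluated, no parameter is optimized, and the true error needs no separate calculation. The comparison itself is classical, and the simplification lies in the calculations it replaces. Applied to the distribution of the generalization gap, it also gives an exactly tight bound for the vector problem without decomposing the loss.
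\end{abstract}

\section{Introduction}

Information-theoretic generalization bounds control the overfitting of a learning algorithm by the dependence of its output on the training data \cite{russo,xu,bu,steinke}. A basic test for such a bound is the estimation of a Gaussian mean under squared loss, where the generalization error of the sample average is $2\sigma^2/n$. The test proved to be demanding. The mutual information in \cite{xu} is infinite, and the individual-sample bound of \cite{bu} has order $1/\sqrt n$. The order $1/n$ was reached in \cite{chaining,wu}, and Zhou, Tian, and Liu \cite{ztl} then found a general bound that gives the exact value at finite $n$.

Their result has two parts: the bound holds for every learning problem, and it is attained in the Gaussian one. In \cite{ztl} the first part is a short deduction from two quoted facts, and the second is a calculation. The vector problem takes a further bound for decomposable losses and another round of calculations.

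In this work, we derive all of these statements from a single line, (\ref{eqn:key}) below. That line compares the geometric and arithmetic means of one positive random variable. The order of the two means is the bound, and their agreement for a constant is the tightness. For the Gaussian problem it remains only to expand two squares. In the vector problem, the generalization gap at a given sample depends on the hypothesis through one linear functional, so the scalar argument applies again.

The scope of the simplification should be stated plainly. For the inequality taken alone, our argument is the classical Jensen proof of change of measure, written in place. It is not a new mechanism, and it is no shorter than quoting that inequality. Little room is left there, since the bound itself implies the inequality of the means. The gain is in the complete result, the bound together with its exact tightness, and in the vector extension.

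Section \ref{sec:pre} fixes the notation and reviews earlier proofs. We prove the bound in Section \ref{sec:bound} and its tightness in Section \ref{sec:Gaussian}. Section \ref{sec:vector} treats the vector problem, and Section \ref{sec:conclusion} concludes. The appendix, which the main text does not rely on, removes an integrability convention shared with \cite{ztl}.

\section{Preliminaries}
\label{sec:pre}

\subsection{Generalization Error}

The samples $Z_{[n]}=(Z_1,\ldots,Z_n)$ are i.i.d.\ with distribution $\xi$, and a kernel $P_{W|Z_{[n]}}$ produces the hypothesis $W$. For a real-valued loss $\ell$, write
\[
L_\xi(w)=\Eb_{Z\sim\xi}[\ell(w,Z)],\qquad f(w,z)=L_\xi(w)-\ell(w,z).
\]
We call $f$ the generalization gap. The expected generalization error is
\[
\gen(\xi,P_{W|Z_{[n]}})=\frac1n\sum_{i=1}^n\Eb[f(W,Z_i)].
\]
Let $P_{i,z}$ be the distribution of $W$ given $Z_i=z$. A \emph{reference distribution} $Q^i$ is a distribution on hypotheses that does not depend on $z$. Centering the gap under $Q^i$ gives
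\[
G_{i,z}(w)=f(w,z)-\Eb_{Q^i}[f(W,z)].
\]
As in \cite{ztl}, measurability and the existence of these expectations are understood. Specifically, $L_\xi$ is finite, and $f$ is integrable under $P_{W,Z_i}$ and under $Q^i\otimes\xi$.

\subsection{KL Divergence and Cumulant Generating Functions}

If $P$ has density $p$ with respect to $Q$, then $\KL(P\|Q)=\Eb_P[\ln p]\in[0,\infty]$; otherwise $\KL(P\|Q)=\infty$. For a function $G$ with $\Eb_Q[G]=0$, define
\[
\Lambda(\lambda)=\ln\Eb_Q[e^{\lambda G}],\qquad
B(P,Q,G)=\inf_{\lambda>0}\frac{\KL(P\|Q)+\Lambda(\lambda)}{\lambda},
\]
where the value $+\infty$ is allowed. The Legendre dual and its generalized inverse are
\[
\Lambda^*(x)=\sup_{\lambda\ge0}\{\lambda x-\Lambda(\lambda)\},\qquad
\Lambda^{*-1}(y)=\sup\{x:\Lambda^*(x)\le y\}.
\]
We write $\Lambda_{i,z}$ for $\Lambda$ when $(Q,G)=(Q^i,G_{i,z})$. This is the function denoted $\Lambda_{F_i|Z_i=z,Q^i_W}$ in \cite{ztl}.

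\subsection{The Scalar Gaussian Location Problem}

Here $\xi=\Nc(\mu,\sigma^2)$, $\ell(w,z)=(w-z)^2$, and
\[
W=\sum_{i=1}^n\alpha_iZ_i+N,\qquad \alpha_i\ge0,\quad\sum_{i=1}^n\alpha_i=1,
\]
with noise $N\sim\Nc(0,\sigma_N^2)$ independent of the samples. The variance of $W$ given $Z_i$ is
\[
s_i^2=\sigma^2\sum_{j\ne i}\alpha_j^2+\sigma_N^2 .
\]
We take $s_i^2>0$, as the formulas of \cite{ztl} also require. The sample average with $n\ge2$ is the case $\alpha_i=1/n$, $\sigma_N=0$.

\subsection{Existing Proofs and Related Bounds}

The proof in \cite{ztl} applies the Donsker--Varadhan inequality \cite{dv} conditionally on each sample, and quotes the formula for $\Lambda^{*-1}$ (see \cite[Lemma 2.4]{blm}). To prove tightness, it evaluates the divergence and the cumulant generating function, averages both over the sample, minimizes over $\lambda$, and compares the outcome with a separately computed true error. The bound, the conditioning, and the Gaussian reference distributions used below are all due to \cite{ztl}. The closest precedent for our argument is a remark in that paper, made after the calculation, that the scalar example meets the equality condition for change of measure. We use that observation in place of the calculation.

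The inequality $\Lambda^*(\Eb_P[G])\le\KL(P\|Q)$, with equality for exponential tilts, goes back to Kullback \cite{kullback}. Hellstr\"om and Durisi \cite{density} derive generalization bounds by applying Jensen's inequality to an exponential containing the information density, which is the device used in (\ref{eqn:key}). Other elementary routes to such bounds use a decorrelation lemma \cite{chu} or data processing \cite{liu}. Exponential tilts also underlie the exact expressions for the generalization error in \cite{aminian,perlaza}.

Section \ref{sec:vector} borrows the idea of measuring information in losses or loss differences instead of hypotheses \cite{steinke,ecmi,wang}. For bounded losses, Dong et al.\ \cite{dong} obtain exactly tight bounds of another kind from this idea.

\section{A Direct Proof of the Generalization Error Bound}
\label{sec:bound}

The following is Theorem 1 of \cite{ztl}.

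\begin{theorem}\label{thm:main}
For any reference distributions $Q^1,\ldots,Q^n$,
\begin{align}
\gen(\xi,P_{W|Z_{[n]}})
&\le\frac1n\sum_{i=1}^n\Eb_{z\sim\xi}\left[\inf_{\lambda>0}\frac{\KL(P_{i,z}\|Q^i)+\Lambda_{i,z}(\lambda)}{\lambda}\right]\notag\\
&=\frac1n\sum_{i=1}^n\Eb_{z\sim\xi}\left[\Lambda_{i,z}^{*-1}\big(\KL(P_{i,z}\|Q^i)\big)\right].\label{eqn:main}
\end{align}
\end{theorem}

\begin{proof}
Since $\Eb_{z\sim\xi}[f(w,z)]=0$ for every $w$, the term subtracted in $G_{i,z}$ has mean zero by Fubini's theorem. Hence
\begin{equation}
\gen(\xi,P_{W|Z_{[n]}})=\frac1n\sum_{i=1}^n\Eb_{z\sim\xi}\,\Eb_{P_{i,z}}[G_{i,z}].\label{eqn:exact}
\end{equation}
It therefore suffices to show that $\Eb_P[G]\le B(P,Q,G)$ whenever $G$ is $P$-integrable and $\Eb_Q[G]=0$. We may assume $\KL(P\|Q)<\infty$. With $p=\dm P/\dm Q$ and $\lambda>0$, concavity of the logarithm gives
\begin{equation}
\lambda\Eb_P[G]-\KL(P\|Q)
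=\Eb_P\left[\ln\frac{e^{\lambda G}}{p}\right]
\le\ln\Eb_P\left[\frac{e^{\lambda G}}{p}\right]
=\ln\int_{\{p>0\}}e^{\lambda G}\,\dm Q
\le\Lambda(\lambda).\label{eqn:key}
\end{equation}
Solving for $\Eb_P[G]$ proves the inequality. Finally, for $y\ge0$, the condition $\Lambda^*(x)\le y$ says exactly that $x\le(y+\Lambda(\lambda))/\lambda$ for all $\lambda>0$. The supremum of such $x$ is the infimum of these ratios, so the two forms in (\ref{eqn:main}) agree.
\end{proof}

The same line gives the value of the bound when $P$ is an exponential tilt of $Q$.

\begin{corollary}\label{cor:tilt}
Suppose that $\Lambda$ is finite on $\Rb$ and that $\dm P/\dm Q\propto e^{\lambda_0G}$ for some $\lambda_0\ge0$. Then $B(P,Q,G)=\Eb_P[G]$.
\end{corollary}

\begin{proof}
If $\lambda_0>0$, then $p$ is positive and $e^{\lambda_0G}/p$ is constant, so (\ref{eqn:key}) is an equality at $\lambda=\lambda_0$. If $\lambda_0=0$, then $P=Q$, and $\Lambda(\lambda)/\lambda\to\Lambda'(0)=0=\Eb_P[G]$ as $\lambda\downarrow0$.
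\end{proof}

\noindent\textbf{Remark.} Every proof of Theorem \ref{thm:main} also proves the inequality of the means used in (\ref{eqn:key}), at least for bounded exponents. Take $n=1$, let $Z$ be uniform on $\{-1,1\}$, let $W\sim Q$ be independent of $Z$, and let $\ell(w,z)=-zg(w)$ with $g$ bounded. With reference $Q$, the error and the divergences vanish. Choosing $\lambda=1$ at $z=1$ and $\lambda\downarrow0$ at $z=-1$ in (\ref{eqn:main}) yields $\Eb_Q[g]\le\ln\Eb_Q[e^g]$.

\section{The Quadratic Gaussian Setting Revisited}
\label{sec:Gaussian}

Take as reference the distribution of the output when the $i$-th sample is replaced by its mean, namely $Q^i=\Nc(\mu,s_i^2)$.

\begin{theorem}\label{thm:tight}
In the scalar Gaussian location problem with these references, both sides of (\ref{eqn:main}) equal $2\sigma^2/n$.
\end{theorem}

\begin{proof}
Put $u=z-\mu$ and $x=w-\mu$. Then $f(w,z)=\sigma^2+x^2-(x-u)^2$, so $G_{i,z}=2ux$. The distribution $P_{i,z}$ is $Q^i$ shifted by $\alpha_iu$. Hence, as a function of $w$,
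\begin{equation}
\frac{\dm P_{i,z}}{\dm Q^i}=\exp\left(\frac{x^2-(x-\alpha_iu)^2}{2s_i^2}\right)\propto\exp\left(\frac{\alpha_i}{2s_i^2}\,G_{i,z}\right).\label{eqn:shift}
\end{equation}
Corollary \ref{cor:tilt} gives $B(P_{i,z},Q^i,G_{i,z})=\Eb_{P_{i,z}}[G_{i,z}]=2\alpha_iu^2$. Thus the bound (\ref{eqn:main}) and the true error (\ref{eqn:exact}) agree term by term, and both equal $\frac1n\sum_i2\alpha_i\sigma^2=2\sigma^2/n$.
\end{proof}

\noindent\textbf{Remark.} The coefficient $\alpha_i/(2s_i^2)$ in (\ref{eqn:shift}) does not depend on $z$. The bound therefore stays exact when each infimum is moved outside the expectation over $z$, which is the form evaluated in \cite{ztl}. For an index with $\alpha_i=0$, let $\lambda\downarrow0$ and note that $\Eb_{z\sim\xi}[\Lambda_{i,z}(\lambda)]=2\lambda^2\sigma^2s_i^2$.

\section{Extension: The Vector Gaussian Location Problem}
\label{sec:vector}

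Now let $\xi=\Nc(\mu,\Sigma)$ on $\Rb^d$, let $N\sim\Nc(0,\sigma_N^2\mathbf I)$, and let $\ell(w,z)=(w-z)^TA(w-z)$ with $A$ symmetric positive definite. The algorithm is unchanged. Following \cite{ztl}, take
\begin{equation}
Q^i=\Nc(\mu,C_i),\qquad C_i=\sum_{j\ne i}\alpha_j^2\Sigma+\sigma_N^2\mathbf I,\label{eqn:Qvec}
\end{equation}
with $C_i$ positive definite. The log-likelihood ratio and the gap are still affine in $w$, but their gradients need not be parallel, so Corollary \ref{cor:tilt} does not apply directly.

\subsection{An Exactly Tight Bound without Decomposition}

The obstacle disappears if the two distributions are compared only through the real number $G_{i,z}(W)$. Let $\bar P_{i,z}$ and $\bar Q_{i,z}$ be its distributions under $P_{i,z}$ and $Q^i$.

\begin{theorem}\label{thm:vector}
For any learning problem and any reference distributions,
\begin{equation}
\gen(\xi,P_{W|Z_{[n]}})\le\frac1n\sum_{i=1}^n\Eb_{z\sim\xi}\left[\inf_{\lambda>0}\frac{\KL(\bar P_{i,z}\|\bar Q_{i,z})+\Lambda_{i,z}(\lambda)}{\lambda}\right].\label{eqn:bar}
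\end{equation}
In the vector Gaussian location problem with the references (\ref{eqn:Qvec}), both sides equal $2\Tr(A\Sigma)/n$.
\end{theorem}

\begin{proof}
Apply (\ref{eqn:key}) to $\bar P_{i,z}$, $\bar Q_{i,z}$, and the identity function on $\Rb$. The mean and the cumulant generating function are unchanged, so (\ref{eqn:exact}) gives (\ref{eqn:bar}).

In the Gaussian problem, put $u=z-\mu$ and $x=w-\mu$. Then $f(w,z)=\Tr(A\Sigma)+x^TAx-(x-u)^TA(x-u)$, so $G_{i,z}=2u^TAx$. Again $P_{i,z}$ is $Q^i$ shifted by $\alpha_iu$. For $u\ne0$ there is thus a $v>0$ such that
\[
\bar Q_{i,z}=\Nc(0,v),\qquad\bar P_{i,z}=\Nc(\delta,v),\qquad\delta=2\alpha_iu^TAu\ge0 .
\]
The density ratio at $t\in\Rb$ is proportional to $e^{\delta t/v}$, so by Corollary \ref{cor:tilt} the infimum in (\ref{eqn:bar}) equals $\delta=\Eb_{P_{i,z}}[G_{i,z}]$. For $u=0$ both quantities vanish. Averaging $\delta$ over $z$ and $i$ gives $2\Tr(A\Sigma)/n$.
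\end{proof}

By the data processing inequality, (\ref{eqn:bar}) is never larger than (\ref{eqn:main}).

\subsection{Recovering the Bound for Decomposable Losses}

The vector results of \cite{ztl} also follow without new calculations. Suppose that $\ell(w,z)=\sum_{j=1}^d\ell_j(\phi_j(w),z)$, with each component satisfying the conventions of Section \ref{sec:pre}. Apply Theorem \ref{thm:main} to the hypothesis $\phi_j(W)$, the loss $\ell_j$, and the image of $Q^i$ under $\phi_j$. The generalization error is additive in the loss, so it is at most the sum of these $d$ bounds. This is Theorem 2 of \cite{ztl}.

For its tightness, write $A=\sum_{j=1}^da_ja_j^T$, for instance with scaled eigenvectors, and take $\phi_j(w)=a_j^Tw$ and $\ell_j(t,z)=(t-a_j^Tz)^2$. Both $\ell_j$ and the distribution of $\phi_j(W)$ given $Z_i=z$ depend on $z$ only through $a_j^Tz$. The $j$-th component is therefore the scalar problem with samples $a_j^TZ_i$. By Theorem \ref{thm:tight}, each of the $d$ bounds is exact, and their sum is $\frac2n\sum_ja_j^T\Sigma a_j=\frac2n\Tr(A\Sigma)$.

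\section{Conclusion}
\label{sec:conclusion}

The bound of Zhou, Tian, and Liu compares two means of $e^{\lambda G}/p$. It is exact in the scalar Gaussian problem because a shift of a Gaussian is an exponential tilt by a linear function, and the centered gap is such a function. In higher dimensions the same reasoning applies to the distribution of the gap itself. More generally, Corollary \ref{cor:tilt} lets one verify tightness by inspecting a density ratio, without closed forms for the terms of the bound.

\appendix
\section{Removing the Integrability Convention on the Reference}

Both our proof and that of \cite{ztl} use the integrability of $f$ under $Q^i\otimes\xi$. We show that this is automatic whenever the right side of (\ref{eqn:main}) is defined and finite. Theorem \ref{thm:main} thus holds for every reference for which $\Lambda_{i,z}$ is defined for almost all $z$.

Fix $i$ and drop the indices. The function $B(z)=B(P_z,Q,G_z)$ is nonnegative, and it is integrable because the bound is finite. Fix $z$ such that $B(z)$ and $M(z)=\Eb_{P_z}|f(W,z)|$ are finite. Write $P=P_z$, $G=G_z$, $p=\dm P/\dm Q$, and $h=(1-p)^+\mathbf 1_{\{G>0\}}$. Let $R$ have the density $r=1+(h-\Eb_Q[h])/2\in[1/2,3/2]$ with respect to $Q$. Since $\ln t\le t-1$ and $t\ln t-t+1\ge\frac12((1-t)^+)^2$,
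\[
\KL(R\|Q)\le\Eb_Q[(r-1)^2]\le\tfrac14\Eb_Q[h^2]\le\KL(P\|Q).
\]
Applying (\ref{eqn:key}) to $R$ then gives $\frac12\Eb_Q[hG]=\Eb_R[G]\le B(z)$. Next, $G=f-\Eb_P[f]+\Eb_P[G]$ and $\Eb_P[G]\le B(z)$, so $\Eb_P[G^+]\le2M(z)+B(z)$. Because $p+h\ge1$ on $\{G>0\}$,
\[
\Eb_Q|G|=2\Eb_Q[G^+]\le2\Eb_P[G^+]+2\Eb_Q[hG]\le4M(z)+6B(z).
\]
Hence $(w,z)\mapsto G_z(w)$ is $Q\otimes\xi$-integrable, and so $z\mapsto G_z(w_0)$ is $\xi$-integrable for some $w_0$. The centering term $\Eb_Q[f(W,z)]=f(w_0,z)-G_z(w_0)$ is then $\xi$-integrable as well. Adding it to $G_z$ shows that $f$ is $Q\otimes\xi$-integrable.

\end{document}
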